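\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\limspec}{\operatorname{lim\;spec}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\CK}{\mathrm{CK}}
\newcommand{\NTK}{\mathrm{NTK}}
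\newcommand{\MP}{\mathrm{MP}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Limit Spectra of the Conjugate Kernel\\
and Neural Tangent Kernel at Linear Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan and Wang determined the limiting eigenvalue distributions of the Conjugate
Kernel and the Neural Tangent Kernel of a deep random network whose widths are
proportional to the sample size. We give a short, self-contained proof of their
theorem. It includes the almost sure convergence, the operator norm bounds, and
the unique solvability of the fixed-point equations. The only concentration
results it uses are Gaussian concentration for Lipschitz functions and
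Hoeffding's inequality. The argument also needs weaker hypotheses. The
activation need only be Lipschitz, and the inner products between samples may
tend to zero at any rate, instead of faster than $n^{-1/4}$.
\end{abstract}

\section{Introduction}

Two Gram matrices are attached to a neural network evaluated on $n$ samples.
The \emph{Conjugate Kernel (CK)} is formed from the outputs of the last hidden
layer. The \emph{Neural Tangent Kernel (NTK)} \cite{JGH} is formed from the
gradients of the network output in the weights. Their eigenvalues set the
speeds at which gradient flow fits the data, when the last layer or all layers
are trained.

Fan and Wang \cite{FW} found the limit spectra of both matrices at Gaussian
initialization, for fixed depth, widths proportional to $n$, and nearly
orthonormal samples. Their main result \cite[Theorem 3.7]{FW} describes the
NTK by a recursion of fixed-point equations. Its proof occupies Appendices C--G
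of their paper. The purpose of this note is to give a simpler one.

\subsection{Summary of contributions}

We prove Theorems 3.4, 3.7 and 3.8 of \cite{FW}, together with their Lemma 3.5
and Proposition 3.6. We keep their plan of conditioning on one layer at a time,
and the algebra that turns a one-layer statement into the recursion. The
analysis, which makes up most of their proof, is simplified in five places.

\begin{enumerate}
\item \emph{Column norms.} The sum $\sum_\alpha(\|\x_\alpha\|^2-1)^2$ must stay
bounded from layer to layer. In \cite[Lemma D.5]{FW} this takes a net, a
Gaussian Sobolev inequality and Bernstein's inequality. We observe that the sum
is comparable to a squared distance, and that a distance is Lipschitz.
\item \emph{The resolvent.} We use the leave-one-out identity in a form with no
denominators, and then insert the random self-consistent parameter by Vitali's
theorem. This removes the control of leave-one-out denominators and the
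concentration estimate for the resolvent \cite[Lemmas E.5 and E.6]{FW}.
\item \emph{Uniqueness.} The Schwarz lemma replaces the contraction and
singular value estimates of \cite[Appendix G.2]{FW}.
\item \emph{The NTK.} A forward induction replaces the backpropagation
matrices, the Hadamard products, and the separate treatment of several outputs
\cite[Appendices G.1 and H.2]{FW}.
\item \emph{Linearization.} We differentiate the Gaussian density instead of
the activation, and we bound each error \emph{relative} to the corresponding
Gram entries. A Gram matrix of bounded norm has squared Frobenius norm $O(n)$,
so any relative error $o(1)$ is negligible. For this reason we need neither
$\sigma''$ nor a rate of orthogonality.
\end{enumerate}

\subsection{Related literature}

For one hidden layer, the CK spectrum was obtained in \cite{PW,LLC,BP} and the
NTK spectrum in \cite{AP}. After \cite{FW}, quantitative deterministic
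equivalents for the deep CK with Lipschitz activations were proved by Chouard
\cite{Ch} and by Schr\"oder, Cui, Dmitriev and Loureiro \cite{SCDL}. Both works
build on general theorems for sample covariance matrices. Outliers of the deep
CK were studied in \cite{WWF}, for inner products of size $o(n^{-1/3})$.
Two-layer networks of width much larger than $n$ were studied in \cite{WZ}, for
inner products of size $o(n^{-1/4})$. These papers give finer information than
we do, but they do not treat the deep NTK. That theorem remains in use
\cite{WHHR}, and we know of no earlier proof of it other than the original.

Several devices below are borrowed. The leave-one-out method is classical
\cite{MP,SB,BZ}, and Yaskov \cite{Ya} gave a short version for isotropic
vectors. Reducing a quadratic form to a Lipschitz norm appears in \cite{EK},
and concentration of quadratic forms in random features is due to \cite{LLC}.
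Identifying parameters of spectral limits as fixed points of holomorphic
self-maps of a half-plane is an idea of Belinschi and Bercovici \cite{BB}.
Differentiation in a Gaussian correlation goes back at least to Price
\cite{Pr}, and \cite{Ch} differentiates the density in the variance to handle
non-smooth activations. The forward recursion for the NTK is that of
\cite{JGH}. Entrywise finite-width estimates with absolute errors appear in
\cite{ADHLSW}.

\section{Background}

\subsection{Neural network model and kernel matrices}

Let $X_0\in\R^{d_0\times n}$ hold the samples as columns. Given weights
$W_\ell\in\R^{d_\ell\times d_{\ell-1}}$ and an entrywise activation $\sigma$,
put
\[Z_\ell=W_\ell X_{\ell-1}\quad(1\le\ell\le L+1),\qquad
X_\ell=d_\ell^{-1/2}\sigma(Z_\ell)\quad(1\le\ell\le L).\]
The output is $Z_{L+1}$, and $d_{L+1}=1$ until Section \ref{sec:ext}. Let
$J_\ell$ be the matrix whose columns are the gradients in $W_\ell$ of the
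entries of $Z_{L+1}$. The kernels are
\[K_\ell=X_\ell^\top X_\ell,\qquad K^{\CK}=K_L,\qquad
K^{\NTK}=\sum_{\ell=1}^{L+1}J_\ell^\top J_\ell.\]
Gradients are computed by the chain rule, with $\sigma'=0$ on the null set where
the Lipschitz function $\sigma$ has no derivative.\footnote{Almost surely for
large $n$ these are true gradients. By Corollary \ref{cor:layers} the columns
of each $X_{\ell-1}$ are nonzero, so each entry of $Z_\ell$ has a density given
$X_{\ell-1}$.}

\subsection{Stieltjes transforms and the Marcenko-Pastur map}\label{sec:st}

We write $\tr$ for the trace divided by the dimension, $\|\cdot\|$ for the
Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\C^\pm$
for the open upper and lower half-planes. For symmetric matrices $A=A_n$, the
notation $\limspec A=\mu$ means that the empirical eigenvalue distribution
converges weakly to $\mu$ almost surely.

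The Stieltjes transform of $\mu$ is $m(z)=\int(x-z)^{-1}d\mu(x)$ for
$z\in\C^+$. Suppose that $\|A\|$ is a.s.\ bounded and that, for each
$z\in\C^+$, $\tr(A-z\Id)^{-1}$ converges a.s.\ to a deterministic value $m(z)$.
By the Stieltjes continuity theorem, $m$ is then the transform of a probability
measure $\mu$, and $\limspec A=\mu$.

For $\gamma>0$ and a probability measure $\nu$ on $[0,\infty)$, the
Marcenko-Pastur map $\rho_\gamma^{\MP}\boxtimes\nu$ \cite{MP} is the
probability measure on $[0,\infty)$ whose Stieltjes transform satisfies
\begin{equation}\label{eq:MP}
m(z)=\int\frac{d\nu(x)}{x(1-\gamma-\gamma zm(z))-z},\qquad z\in\C^+.
\end{equation}

\section{Main results}

\subsection{Assumptions}

\begin{definition}[\cite{FW}]
A matrix $X$ with columns $\x_1,\ldots,\x_n$ is
\textbf{$(\eps,B)$-orthonormal} if
\[\max_{\alpha,\beta}|\x_\alpha^\top\x_\beta-\delta_{\alpha\beta}|\le\eps,
\qquad\|X\|\le B,\qquad\sum_{\alpha=1}^n(\|\x_\alpha\|^2-1)^2\le B^2.\]
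\end{definition}

\begin{assumption}\label{ass}
The depth $L\ge1$ is fixed, $n\to\infty$, and the following hold.
\begin{enumerate}[(a)]
\item The entries of $W_1,\ldots,W_{L+1}$ are independent $\N(0,1)$ variables.
\item $\sigma$ is $\lambda_\sigma$-Lipschitz, with $\E\sigma(\xi)=0$ and
$\E\sigma(\xi)^2=1$ for $\xi\sim\N(0,1)$.
\item $X_0$ is deterministic and $(\eps_n,B)$-orthonormal, with $B$ fixed and
$\eps_n\to0$.
\item $\limspec K_0=\mu_0$, and $n/d_\ell\to\gamma_\ell\in(0,\infty)$ for
$1\le\ell\le L$.
\end{enumerate}
\end{assumption}

This is implied by \cite[Assumption 3.2]{FW}, which also requires a bounded
second derivative and $\eps_nn^{1/4}\to0$. Our version admits, for example, the
centered and normalized ReLU. Random inputs independent of the weights are
covered by conditioning. Define
\[b_\sigma=\E\sigma'(\xi),\quad a_\sigma=\E\sigma'(\xi)^2,\quad
q_\ell=(b_\sigma^2)^{L-\ell},\quad r_\ell=a_\sigma^{L-\ell},\quad
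r_+=\sum_{\ell=0}^{L-1}(r_\ell-q_\ell),\]
with $q_L=r_L=1$. Integration by parts gives $b_\sigma=\E\xi\sigma(\xi)$, so
$b_\sigma^2\le1$ by Cauchy-Schwarz.

\subsection{Spectrum of the Conjugate Kernel}

Let $\nu_\ell$ be the image of $\mu_{\ell-1}$ under
$x\mapsto1-b_\sigma^2+b_\sigma^2x$, and let
$\mu_\ell=\rho_{\gamma_\ell}^{\MP}\boxtimes\nu_\ell$.

\begin{theorem}\label{thm:CK}
Under Assumption \ref{ass}, $\limspec K_\ell=\mu_\ell$ for $1\le\ell\le L$.
There is a constant $C$ such that a.s.\ $\|K_\ell\|\le C$ for all large $n$.
The case $\ell=L$ describes $K^{\CK}$.
\end{theorem}

\subsection{Spectrum of the Neural Tangent Kernel}

The NTK is first reduced to a linear combination of the matrices $K_\ell$.

\begin{lemma}\label{lem:approx}
Under Assumption \ref{ass}, there is a constant $C$ such that a.s.\ for all
large $n$,
\[\frac1{\sqrt n}\Big\|K^{\NTK}-r_+\Id-\sum_{\ell=0}^Lq_\ell K_\ell\Big\|_F
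\le C\max(\eps_n,n^{-1/4}).\]
\end{lemma}

When $b_\sigma=0$, it follows that $\limspec K^{\NTK}$ is $\mu_L$ shifted by
$r_+$. Suppose now that $b_\sigma\ne0$. Put
$\C^*=\overline{\C^-}\setminus\{0\}$ and
$\cD_\ell=\C^-\times\R^\ell\times\C^*$. For $\ell\ge1$,
$\z=(z_{-1},\ldots,z_\ell)\in\cD_\ell$,
$\w=(w_{-1},\ldots,w_\ell)\in\C^{\ell+2}$ and $s\in\C^+$, set
\begin{align*}
\z'(s)&=\Big(z_{-1}+\frac{1-b_\sigma^2}{s},\,z_0,\ldots,z_{\ell-2},\,
z_{\ell-1}+\frac{b_\sigma^2}{s}\Big)\in\cD_{\ell-1},\\
\w'&=(w_{-1},\ldots,w_{\ell-1})-\frac{w_\ell}{z_\ell}(z_{-1},\ldots,z_{\ell-1}).
\end{align*}
The recursion of \cite{FW} defines $t_\ell$ on $\cD_\ell\times\C^{\ell+2}$. It
starts from
\[t_0(\z,\w)=\int\frac{w_{-1}+w_0x}{z_{-1}+z_0x}\,d\mu_0(x).\]
For $\ell\ge1$, it takes $s_\ell(\z)$ to be the solution $s\in\C^+$ of
\begin{equation}\label{eq:s}
s=\frac1{z_\ell}+\gamma_\ell\,t_{\ell-1}\big(\z'(s),
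(1-b_\sigma^2,0,\ldots,0,b_\sigma^2)\big),
\end{equation}
and then sets
\begin{equation}\label{eq:t}
t_\ell(\z,\w)=\frac{w_\ell}{z_\ell}+t_{\ell-1}\big(\z'(s_\ell(\z)),\w'\big).
\end{equation}

\begin{proposition}\label{prop:unique}
Under Assumption \ref{ass} with $b_\sigma\ne0$, equation \eqref{eq:s} has
exactly one solution in $\C^+$, for each $1\le\ell\le L$ and $\z\in\cD_\ell$.
\end{proposition}

\begin{theorem}\label{thm:NTK}
Let Assumption \ref{ass} hold with $b_\sigma\ne0$. For real
$z_{-1},\ldots,z_L$ with $z_L\ne0$, the matrix
$z_{-1}\Id+\sum_{\ell=0}^Lz_\ell K_\ell$ has a limit spectrum, whose Stieltjes
transform is
\[z\mapsto t_L\big((z_{-1}-z,z_0,\ldots,z_L),(1,0,\ldots,0)\big).\]
The matrix $K^{\NTK}$ has a limit spectrum, whose Stieltjes transform is
\[m_{\NTK}(z)=t_L\big((r_+-z,q_0,\ldots,q_{L-1},1),(1,0,\ldots,0)\big).\]
There is a constant $C$ such that a.s.\ $\|K^{\NTK}\|\le C$ for all large $n$.
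\end{theorem}

\subsection{Extension to several outputs and layerwise learning
rates}\label{sec:ext}

Fix an output dimension $d_{L+1}=k$ and constants
$\tau_1,\ldots,\tau_{L+1}>0$. Define
\begin{equation}\label{eq:multi}
K^{\NTK}=\sum_{\ell=1}^{L+1}\tau_\ell J_\ell^\top J_\ell\in\R^{nk\times nk},
\qquad r_\tau=\sum_{\ell=0}^{L-1}\tau_{\ell+1}(r_\ell-q_\ell).
\end{equation}

\begin{theorem}\label{thm:multi}
Under Assumption \ref{ass} with $b_\sigma\ne0$, the statements about $K^{\NTK}$
in Theorem \ref{thm:NTK} hold for \eqref{eq:multi}, with
\[m_{\NTK}(z)=t_L\big((r_\tau-z,\tau_1q_0,\ldots,\tau_Lq_{L-1},\tau_{L+1}),
(1,0,\ldots,0)\big).\]
\end{theorem}

\section{Conclusion}

The limit spectra rest on three facts. A layer is a Lipschitz function of its
Gaussian weights. Gaussian expectations are smooth in the covariance. The
self-consistent equation asks for a fixed point of a bounded holomorphic
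self-map of the half-plane. The last step is qualitative, so, like the theorems
of \cite{FW}, our results give no rate for the convergence of the spectra and
do not locate outliers.

\appendix

\section{Overview of proofs and preliminary lemmas}\label{app:prelim}

Appendix \ref{app:prop} shows that each layer preserves approximate
orthonormality, and that quadratic forms in the rows of $X_\ell$ are governed by
\[P_\ell=(1-b_\sigma^2)\Id+b_\sigma^2K_{\ell-1}\succeq0.\]
Appendix \ref{app:res} deduces that, inside a resolvent, $K_\ell$ may be
replaced by a scalar multiple of $P_\ell$. Appendices \ref{app:CK} and
\ref{app:NTK} apply this to the two kernels.

\textbf{Notation.} Assumption \ref{ass} is in force and $n$ is large. Enlarging
$\eps_n$ if necessary, we assume $\eps_n\ge n^{-1/4}$. Constants $C,c>0$, and
those implied by $O(\cdot)$, depend only on fixed parameters such as
$\sigma,B,L,\gamma_\ell,k,\tau_\ell$. An event holds \emph{with overwhelming
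probability} (w.o.p.) if it fails with probability at most $Ce^{-c\sqrt n}$.
Polynomially many such events hold simultaneously w.o.p., and hence a.s.\ for
all large $n$ by Borel-Cantelli.

Besides the Stieltjes continuity theorem and a net bound, we use four textbook
results. For the first two, see \cite[Theorems 5.6 and 2.8]{BLM}.
\begin{itemize}
\item \emph{Gaussian concentration.} A real $\Lambda$-Lipschitz function $h$ of
a standard Gaussian vector satisfies
$\mathbb{P}(|h-\E h|>t)\le2e^{-t^2/2\Lambda^2}$. Hence $\Var h\le4\Lambda^2$.
\item \emph{Hoeffding.} An average of $d$ independent variables in
$[-\Lambda,\Lambda]$ differs from its mean by more than $t$ with probability at
most $2e^{-dt^2/2\Lambda^2}$.
\item \emph{Vitali.} If uniformly bounded holomorphic functions on $\C^+$
converge on a countable dense set, they converge locally uniformly to a
holomorphic function.
\item \emph{Schwarz.} A holomorphic map $\C^+\to\C^+$ with two fixed points is
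the identity.
\end{itemize}

For a complex square matrix $A$, let $\Im A=(A-A^*)/2i$. If
$\Im A\preceq-\eta\Id$ with $\eta>0$, then $A$ is invertible and
\begin{equation}\label{eq:inv}
\|A^{-1}\|\le1/\eta,\qquad\Im(A^{-1})\succeq\eta\|A\|^{-2}\Id.
\end{equation}
Indeed, $\|Av\|\ge|\Im v^*Av|\ge\eta$ for unit vectors $v$, and
$\Im(A^{-1})=-A^{-1}(\Im A)(A^{-1})^*$.

\begin{lemma}\label{lem:conc}
Let $C_0$ be a constant, and let $F$ be a $C_0$-Lipschitz function of a
standard Gaussian vector.
\begin{enumerate}[(a)]
\item If $F$ is a real vector with $\E\|F\|^2\le C_0n$, and $M$ is a
deterministic complex matrix, then w.o.p.\
$F^\top MF=\E F^\top MF+O(n^{3/4}\|M\|)$.
\item If $F$ is a real $p\times q$ matrix with $p,q\le C_0n$, Lipschitz for the
Frobenius norm, then w.o.p.\ $\|F-\E F\|\le C\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Symmetrize $M$, and split its real and imaginary parts into positive and
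negative parts. After scaling, we may assume that $M$ is real and
$0\preceq M\preceq\Id$. Then $h=\|M^{1/2}F\|$ is $C_0$-Lipschitz and
$\E h=O(\sqrt n)$. W.o.p.\ $|h-\E h|\le n^{1/4}$, and then
\[h^2-\E h^2=(h-\E h)(h+\E h)-\Var h=O(n^{3/4}).\]

(b) The norm is at most twice the maximum of $u^\top(F-\E F)v$ over $1/4$-nets
of the two unit spheres, which give at most $9^{p+q}$ pairs $(u,v)$
\cite[Section 4.4]{Ve}. Each $u^\top Fv$ is $C_0$-Lipschitz. Take a union bound
with $t=C\sqrt n$ and $C$ large.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $(u,v)\sim\N(0,\Sigma)$, where the entries of $\Sigma-\Id$ are at most
$\eps\le1/4$ in absolute value. Then
\begin{gather}
\E\sigma(u)=O(|\Sigma_{11}-1|),\qquad
\E\sigma(u)^2=1+O(|\Sigma_{11}-1|),\label{eq:p1}\\
\E\sigma'(u)^2=a_\sigma+O(\eps),\qquad
\E\sigma'(u)\sigma'(v)=b_\sigma^2+O(\eps),\label{eq:p2}\\
\Cov(\sigma(u),\sigma(v))=(b_\sigma^2+O(\eps))\,\Sigma_{12}.\label{eq:p3}
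\end{gather}
\end{lemma}
\begin{proof}
The matrices $\Sigma$ allowed by $\eps=1/4$ form a compact convex set of
positive definite matrices. For measurable $\varphi$ of polynomial growth,
differentiating the density under the integral shows that $\E\varphi(u,v)$ is
smooth in $\Sigma$. On this set it is therefore Lipschitz, as are its
derivatives. Comparison with $\Sigma=\Id$ gives \eqref{eq:p2}. It also gives
\eqref{eq:p1}, whose left sides depend only on $\Sigma_{11}$.

The covariance in \eqref{eq:p3} vanishes when $\Sigma_{12}=0$. At $\Sigma=\Id$,
differentiating in $\Sigma_{12}=\Sigma_{21}$ multiplies the density by $uv$. So
the derivative of the covariance in this variable is
$(\E\xi\sigma(\xi))^2=b_\sigma^2$ at $\Id$, and is $b_\sigma^2+O(\eps)$ within
entrywise distance $\eps$ of $\Id$. Integrate from $0$ to $\Sigma_{12}$.
\end{proof}

\section{Propagation of approximate orthogonality}\label{app:prop}

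Put $c_{\alpha\alpha}=a_\sigma$, and $c_{\alpha\beta}=b_\sigma^2$ for
$\alpha\ne\beta$.

\begin{lemma}\label{lem:layer}
Let $X=(\x_1,\ldots,\x_n)$ be deterministic and $(\eps,B)$-orthonormal, with
$n^{-1/4}\le\eps\le1/4$. Let $W$ have independent $\N(0,1)$ entries and
$d\asymp n$ rows. Set
\[Y=d^{-1/2}\sigma(WX),\qquad D_\alpha=\diag(\sigma'(W\x_\alpha)),\qquad
P=(1-b_\sigma^2)\Id+b_\sigma^2X^\top X.\]
For any deterministic $M\in\C^{n\times n}$, the following hold w.o.p., with
constants uniform in $X$, $M$ and $\eps$.
\begin{enumerate}[(a)]
\item $Y$ is $(C\eps,C)$-orthonormal.
\item $\tr D_\alpha D_\beta=c_{\alpha\beta}+O(\eps)$ for all $\alpha,\beta$.
\item Each row $\y^\top$ of $Y$ satisfies
$\y^\top M\y=(n/d)\tr MP+O(\eps\|M\|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F=\sigma(X^\top\g)$ with $\g$ standard Gaussian, so that the rows of
$\sqrt d\,Y$ are independent copies of $F^\top$. Put $\m=\E F$ and
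$\Phi=\E FF^\top$. By \eqref{eq:p1} and \eqref{eq:p3},
\begin{equation}\label{eq:Phi}
\|\m\|^2+\sum_\alpha(\Phi_{\alpha\alpha}-1)^2\le C,\qquad
|(\Phi-\m\m^\top-P)_{\alpha\beta}|\le C\eps\,|\x_\alpha^\top\x_\beta|.
\end{equation}
For $\alpha=\beta$, the second bound uses $\|\x_\alpha\|^2\ge3/4$. The entries
of $\m$ are $O(\eps)$, so also
$\Phi_{\alpha\beta}=\delta_{\alpha\beta}+O(\eps)$. The maps $\g\mapsto F$ and
$W\mapsto\sigma(WX)$ are $\lambda_\sigma B$-Lipschitz.

(a) Let $Y_\alpha$ denote the columns of $Y$. The quantity
$d\,Y_\alpha^\top Y_\beta$ is a quadratic form in the vector
$(\sigma(W\x_\alpha),\sigma(W\x_\beta))$. By Lemma \ref{lem:conc}(a), w.o.p.\
$Y_\alpha^\top Y_\beta=\Phi_{\alpha\beta}+O(n^{-1/4})
=\delta_{\alpha\beta}+O(\eps)$. Since $\|\E Y\|=\|\m\|\le C$, Lemma
\ref{lem:conc}(b) gives $\|Y\|\le C$ w.o.p.

For the last condition, let $h=(\sum_\alpha(\|Y_\alpha\|-1)^2)^{1/2}$. This is
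the Frobenius distance from $Y$ to the set of matrices with unit columns, so it
is a $C/\sqrt n$-Lipschitz function of $W$. Also
\[\E h^2\le\sum_\alpha\E(\|Y_\alpha\|^2-1)^2
=\sum_\alpha\Big(\frac{\Var(F_\alpha^2)}{d}+(\Phi_{\alpha\alpha}-1)^2\Big)
\le C.\]
Hence w.o.p.\ $h\le C$, and
$\sum_\alpha(\|Y_\alpha\|^2-1)^2\le(\|Y\|+1)^2h^2\le C$.

(b) Apply Hoeffding's inequality with $t=n^{-1/4}$, and then \eqref{eq:p2}.

(c) Since $\E\|F\|^2=\Tr\Phi\le Cn$, Lemma \ref{lem:conc}(a) gives the claim
with $\Phi$ in place of $P$. By \eqref{eq:Phi},
\[\|\Phi-P\|_F\le\|\m\|^2+C\eps\|X^\top X\|_F\le C\eps\sqrt n.\]
Therefore $|\tr M(\Phi-P)|\le n^{-1/2}\|M\|\,\|\Phi-P\|_F\le C\eps\|M\|$.
\end{proof}

Let $D_\alpha^\ell$ be the diagonal matrix obtained by applying $\sigma'$ to
column $\alpha$ of $Z_\ell$.

\begin{corollary}\label{cor:layers}
For $1\le\ell\le L$, the following hold w.o.p.
\begin{enumerate}[(a)]
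\item $X_\ell$ is $(C\eps_n,C)$-orthonormal.
\item $\tr D_\alpha^\ell D_\beta^\ell=c_{\alpha\beta}+O(\eps_n)$ for all
$\alpha,\beta$.
\item $\y_i^\top M\y_i=(n/d_\ell)\tr MP_\ell+O(\eps_n\|M\|)$. Here $\y_i^\top$
is row $i$ of $X_\ell$, and $M$ is any prescribed matrix function of
$W_1,\ldots,W_{\ell-1}$ and the rows of $W_\ell$ other than row $i$.
\end{enumerate}
\end{corollary}
\begin{proof}
Induct on $\ell$. Condition on $W_1,\ldots,W_{\ell-1}$, and apply Lemma
\ref{lem:layer} on the event that $X_{\ell-1}$ is $(C\eps_n,C)$-orthonormal.
For (c), condition also on the other rows of $W_\ell$, which fixes $M$ and does
not change the law of $\y_i$.
\end{proof}

\section{Resolvent analysis for one layer}\label{app:res}

Fix $1\le\ell\le L$, and write $K=K_\ell$, $P=P_\ell$ and $\gamma=n/d_\ell$.
Call a sequence of complex $n\times n$ matrices \emph{admissible} if each is a
function of $W_1,\ldots,W_{\ell-1}$ and their norms are a.s.\ bounded. For
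example, $P$ is admissible.

\begin{lemma}\label{lem:res}
Fix $\zeta\in\C^*$ and $\eta>0$, and let $H$ be admissible with
$\Im H\preceq-\eta\Id$. For $s\in\C^+$ put
\[G(s)=(H+s^{-1}P)^{-1},\qquad f_n(s)=\zeta^{-1}+\gamma\tr G(s)P.\]
Suppose that, for each $s\in\C^+$, $f_n(s)$ converges a.s.\ to a deterministic
value $f(s)$. Then $f$ has exactly one fixed point $s_*\in\C^+$. For every
admissible $M$, almost surely
\[\tr(H+\zeta K)^{-1}M-\tr G(s_*)M\to0.\]
\end{lemma}
\begin{proof}
All bounds and limits below hold almost surely as $n\to\infty$. Write
$K=\sum_i\y_i\y_i^\top$ in terms of the rows of $X_\ell$, and set
\[R=(H+\zeta K)^{-1},\qquad R_i=(H+\zeta K-\zeta\y_i\y_i^\top)^{-1},\qquad
\hat s=\zeta^{-1}+\gamma\tr RP.\]
By \eqref{eq:inv}, the matrices $R$, $R_i$ and $G(s)$ have norm at most
$1/\eta$. As $\Im\zeta^{-1}\ge0$ and $P\succeq0$, \eqref{eq:inv} also gives
\[\Im f_n\ge0,\qquad\Im\hat s\ge\gamma\eta\|H+\zeta K\|^{-2}\tr P.\]
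By Corollary \ref{cor:layers}(a), $\|\y_i\|^2\le\|K\|\le C$ and $\tr P\to1$. So
$\hat s$ eventually stays in a compact subset of $\C^+$.

\textbf{Leaving one row out.} Multiplying $R_i-R=\zeta R\y_i\y_i^\top R_i$ by
$\y_i$ gives $R_i\y_i=(1+\zeta\y_i^\top R_i\y_i)R\y_i$. Thus, for any
admissible $N$,
\[\y_i^\top NR_i\y_i=(\zeta^{-1}+\y_i^\top R_i\y_i)\cdot\zeta\,\y_i^\top NR\y_i.\]
Apply Corollary \ref{cor:layers}(c) to the two forms that contain $R_i$. In the
resulting normalized traces we may replace $R_i$ by $R$, because $R_i-R$ has
rank at most one and bounded norm. Since $\y_i^\top NR\y_i$ is bounded, we
obtain, uniformly in $i$,
\[\gamma\tr NRP=\hat s\,\zeta\,\y_i^\top NR\y_i+o(1).\]
The average of $\y_i^\top NR\y_i$ over $i$ is $\gamma\tr NRK$, and
$\zeta RK=\Id-RH$. Hence $\hat s^{-1}\tr NRP=\tr N-\tr NRH+o(1)$, that is,
\begin{equation}\label{eq:loo}
\tr N\big(RG(\hat s)^{-1}-\Id\big)\to0.
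\end{equation}

\textbf{Inserting $\hat s$.} For each fixed $s$, the matrix $N=G(s)M$ is
admissible. With this choice, the left side of \eqref{eq:loo} is a holomorphic
function of $s\in\C^+$, bounded uniformly in $s$ and in large $n$. Almost surely
it tends to $0$ on a countable dense set. By Vitali's theorem it tends to $0$
locally uniformly, so we may evaluate it at $s=\hat s$. By cyclicity of the
trace,
\begin{equation}\label{eq:equiv}
\tr RM-\tr G(\hat s)M\to0.
\end{equation}

\textbf{The fixed point.} Taking $M=P$ in \eqref{eq:equiv} gives
$\hat s-f_n(\hat s)\to0$. By Vitali's theorem, $f_n$ converges locally
uniformly. The limit is determined by its values on a countable dense set, so
it is deterministic and equals $f$. Thus $f$ is bounded and holomorphic,
$\Im f\ge0$, and every limit point of $\hat s$ is a fixed point of $f$ in
$\C^+$. In particular a fixed point exists.

The nonnegative harmonic function $\Im f$ is positive at that point, and hence
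everywhere. So $f$ maps $\C^+$ into itself. It is bounded, so it is not the
identity, and by the Schwarz lemma its fixed point $s_*$ is unique. Therefore
$\hat s\to s_*$. The result follows from \eqref{eq:equiv} and the bound
$\|G(\hat s)-G(s_*)\|\le\eta^{-2}\|P\|\,|\hat s^{-1}-s_*^{-1}|$.
\end{proof}

\section{Analysis for the Conjugate Kernel}\label{app:CK}

\begin{proof}[Proof of Theorem \ref{thm:CK}]
The norm bound is part of Corollary \ref{cor:layers}(a). Suppose inductively
that $\limspec K_{\ell-1}=\mu_{\ell-1}$. Then $\limspec P_\ell=\nu_\ell$, and
$\nu_\ell$ has mean $\lim\tr P_\ell=1$. Fix $z\in\C^+$. Lemma \ref{lem:res}
applies with $H=-z\Id$, $\zeta=1$, $M=\Id$ and
\[f(s)=1+\gamma_\ell\int\frac{x\,d\nu_\ell(x)}{x/s-z}
=1+\gamma_\ell s\Big(1+z\int\frac{d\nu_\ell(x)}{x/s-z}\Big).\]
It gives $\tr(K_\ell-z\Id)^{-1}\to\int(x/s_*-z)^{-1}d\nu_\ell(x)$ a.s.

Let $m$ be the Stieltjes transform of $\mu_\ell$. As $\nu_\ell\ne\delta_0$,
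\eqref{eq:MP} rules out $\mu_\ell=\delta_0$. Hence
$\Im(zm(z))=\Im z\int x|x-z|^{-2}d\mu_\ell(x)>0$, and
$s=(1-\gamma_\ell-\gamma_\ell zm(z))^{-1}$ lies in $\C^+$. Equation
\eqref{eq:MP} reads $m(z)=\int(x/s-z)^{-1}d\nu_\ell(x)$, so
$f(s)=1+\gamma_\ell s(1+zm(z))=s$. Thus $s=s_*$, and the limit above is $m(z)$.
\end{proof}

\section{Analysis for the Neural Tangent Kernel}\label{app:NTK}

\subsection{Approximation and operator norm bound}

We work directly with the general kernel \eqref{eq:multi}. Lemma
\ref{lem:approx} follows from the next lemma with $k=1$ and all $\tau_\ell=1$.

\begin{lemma}\label{lem:NTK}
Let $\widetilde K=r_\tau\Id+\sum_{\ell=0}^L\tau_{\ell+1}q_\ell K_\ell$. Then
w.o.p.
\[\|K^{\NTK}\|\le C,\qquad
\|K^{\NTK}-\Id_k\otimes\widetilde K\|_F\le C\eps_n\sqrt n.\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:conc}(b), w.o.p.\ $\|W_{\ell+1}\|\le C\sqrt{d_\ell}$ for
$1\le\ell\le L$. We use this together with Corollary \ref{cor:layers}(a,b).

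\textbf{Operator norm.} Let a dot denote the derivative along a unit vector in
the space of all weights, and let $\odot$ be the entrywise product. Then
\[\dot Z_1=\dot W_1X_0,\qquad
\dot Z_{\ell+1}=\dot W_{\ell+1}X_\ell
+d_\ell^{-1/2}W_{\ell+1}\big(\sigma'(Z_\ell)\odot\dot Z_\ell\big).\]
So $\|\dot Z_1\|_F\le B$ and $\|\dot Z_{\ell+1}\|_F\le C+C\|\dot Z_\ell\|_F$.
Thus $\|\dot Z_{L+1}\|_F\le C$ in every unit direction. This gives
$\|J_\ell\|\le C$ for each $\ell$, and so $\|K^{\NTK}\|\le C$.

\textbf{Entries.} Fix $\alpha,\beta$, possibly equal, and put
$\kappa=\kappa_{\alpha\beta}=\sum_{\ell=0}^L|(K_\ell)_{\alpha\beta}|$. Writing
$Z_{\ell,\alpha}$ for column $\alpha$ of $Z_\ell$, define
\[\Theta^\ell=\sum_{j=1}^\ell\tau_j\,
\frac{\partial Z_{\ell,\alpha}}{\partial W_j}
\Big(\frac{\partial Z_{\ell,\beta}}{\partial W_j}\Big)^\top
\in\R^{d_\ell\times d_\ell}.\]
Then $\Theta^{L+1}$ is the $k\times k$ block of $K^{\NTK}$ for the samples
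$\alpha,\beta$. By the chain rule, $\Theta^1=\tau_1(K_0)_{\alpha\beta}\Id$ and
\begin{equation}\label{eq:fwd}
\Theta^{\ell+1}=\tau_{\ell+1}(K_\ell)_{\alpha\beta}\Id
+\frac1{d_\ell}W_{\ell+1}T_\ell W_{\ell+1}^\top,\qquad
T_\ell=D_\alpha^\ell\Theta^\ell D_\beta^\ell.
\end{equation}
We compare this with the scalar recursion
\[\theta_1=\tau_1(K_0)_{\alpha\beta},\qquad
\theta_{\ell+1}=\tau_{\ell+1}(K_\ell)_{\alpha\beta}+c_{\alpha\beta}\theta_\ell.\]
The two recursions give $|\theta_\ell|\le C\kappa$ and, w.o.p.,
$\|\Theta^\ell\|,\|T_\ell\|\le C\kappa$. We claim that w.o.p.
\begin{equation}\label{eq:claim}
\Theta^\ell_{ij}=\theta_\ell\,\delta_{ij}+O(\eps_n\kappa)
\qquad\text{for all }i,j.
\end{equation}
This is exact for $\ell=1$. If it holds for $\ell$, then Corollary
\ref{cor:layers}(b) and $|\sigma'|\le\lambda_\sigma$ give
\[\tr T_\ell=\theta_\ell\tr D_\alpha^\ell D_\beta^\ell+O(\eps_n\kappa)
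=c_{\alpha\beta}\theta_\ell+O(\eps_n\kappa).\]
The rows $\g_i^\top$ of $W_{\ell+1}$ are independent of $T_\ell$. Apply Lemma
\ref{lem:conc}(a) to $F=(\g_i,\g_j)$, conditionally on $T_\ell$. W.o.p.,
\[d_\ell^{-1}\g_i^\top T_\ell\,\g_j
=\delta_{ij}\tr T_\ell+O(n^{-1/4}\|T_\ell\|).\]
Substituting the last two displays in \eqref{eq:fwd} proves \eqref{eq:claim}
for $\ell+1$.

Now $\theta_{L+1}=\sum_{\ell=0}^L\tau_{\ell+1}c_{\alpha\beta}^{L-\ell}
(K_\ell)_{\alpha\beta}$. For $\alpha\ne\beta$ this equals
$\widetilde K_{\alpha\beta}$. For $\alpha=\beta$ it differs from
$\widetilde K_{\alpha\alpha}$ by
$\sum_\ell\tau_{\ell+1}(r_\ell-q_\ell)((K_\ell)_{\alpha\alpha}-1)$, which is
$O(\eps_n\kappa)$ because $\kappa_{\alpha\alpha}\ge3/4$. Summing over all
entries, w.o.p.
\[\|K^{\NTK}-\Id_k\otimes\widetilde K\|_F^2
\le C\eps_n^2\sum_{\alpha,\beta}\kappa_{\alpha\beta}^2
\le C\eps_n^2\sum_{\ell=0}^L\|K_\ell\|_F^2\le C\eps_n^2n.\qedhere\]
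\end{proof}

\subsection{Proof of Proposition \ref{prop:unique} and Theorems \ref{thm:NTK}
and \ref{thm:multi}}

The remaining induction is that of \cite{FW}. For a vector
$\z=(z_{-1},\ldots,z_\ell)$, write
$\z\cdot\bK=z_{-1}\Id+\sum_{j=0}^\ell z_jK_j$. We show that $t_\ell$ is well
defined and that, for all $\z\in\cD_\ell$ and $\w\in\C^{\ell+2}$,
\begin{equation}\label{eq:ind}
\tr(\z\cdot\bK)^{-1}(\w\cdot\bK)\to t_\ell(\z,\w)\quad\text{a.s.}
\end{equation}
For $\ell=0$ this follows from Assumption \ref{ass}(d), since the integrand
defining $t_0$ is continuous on $[0,B^2]$.

Suppose \eqref{eq:ind} holds for $\ell-1$. Given $\z\in\cD_\ell$, take
$\zeta=z_\ell$ and $H=\z\cdot\bK-z_\ell K_\ell$. Then $H$ is admissible,
$\Im H=(\Im z_{-1})\Id$ is negative definite, and
\[H+s^{-1}P_\ell=\z'(s)\cdot\bK,\qquad
P_\ell=(1-b_\sigma^2,0,\ldots,0,b_\sigma^2)\cdot\bK.\]
By the induction hypothesis, $f_n(s)$ in Lemma \ref{lem:res} converges a.s.\ to
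the right side of \eqref{eq:s}. That lemma shows that \eqref{eq:s} has a unique
solution $s_\ell(\z)\in\C^+$. Next,
$\w\cdot\bK=(w_\ell/z_\ell)\,\z\cdot\bK+\w'\cdot\bK$, and $M=\w'\cdot\bK$ is
admissible. So the lemma also gives
\[\tr(\z\cdot\bK)^{-1}(\w\cdot\bK)=\frac{w_\ell}{z_\ell}
+\tr\big(\z'(s_\ell(\z))\cdot\bK\big)^{-1}(\w'\cdot\bK)+o(1).\]
By the induction hypothesis, this converges to the right side of \eqref{eq:t}.
This proves \eqref{eq:ind} and Proposition \ref{prop:unique}.

In \eqref{eq:ind} take $\ell=L$, $\w=(1,0,\ldots,0)$, and first coordinate
$z_{-1}-z$ with $z_{-1}$ real and $z\in\C^+$. The norms $\|K_j\|$ are a.s.\
bounded, so Section \ref{sec:st} gives the first statement of Theorem
\ref{thm:NTK}. This applies in particular to $\widetilde K$. By the resolvent
identity, Cauchy-Schwarz and Lemma \ref{lem:NTK}, almost surely
\[\big|\tr(K^{\NTK}-z\Id)^{-1}-\tr(\widetilde K-z\Id)^{-1}\big|
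\le\frac{\|K^{\NTK}-\Id_k\otimes\widetilde K\|_F}{\sqrt{nk}\,(\Im z)^2}\to0.\]
Together with the norm bound in Lemma \ref{lem:NTK}, this proves Theorem
\ref{thm:multi}. The case $k=1$, $\tau_1=\ldots=\tau_{L+1}=1$ completes the
proof of Theorem \ref{thm:NTK}.\qed

\end{document}
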